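# Minimax Covariance Estimation for Stationary Random Fields given Poisson Samples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A centered stationary random field on $\mathbb R^d$ is observed at the points of an independent Poisson process of known intensity, within a convex window of volume $n$. Karr (1985) studied kernel estimators of an integrable, twice continuously differentiable covariance function. Balancing their bias and variance leads to the mean square rate $n^{-4/(d+4)}$, and their error integrated over the whole window diverges. Under his hypotheses, which involve only four moments, we show that the minimax integrated squared error over a fixed cube of lags has exact order $n^{-(d+4)/(2d+4)}$. Under stronger hypotheses, on cumulants of all orders, the error over the whole window can be made $O(n^{-(d+4)/(3d+8)+\varepsilon})$, and for $d\ge2$ this exponent is optimal. The two exponents exceed $1/2$ and $1/3$, respectively, in every dimension. No estimator that is quadratic in the observed values attains either rate uniformly over the model.

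KEY WORDS AND PHRASES: random field, Poisson samples, covariance estimation, positive definiteness, minimax rate, metric entropy

AMS SUBJECT CLASSIFICATIONS: 62M40, 62G05, 62C20, 60G55

## 1. Introduction

This paper concerns the accuracy with which a covariance function can be recovered from one realization of Poisson samples. We show that positive definiteness permits faster rates than smoothing can deliver, and we identify those rates.

Let $Y$ be a measurable, real-valued random field on $\mathbb R^d$ with mean zero, translation invariant moments and continuous covariance function $R$. Let $N$ be an independent stationary Poisson process with known intensity $\nu$. The data are the pairs $(X_i,Y(X_i))$ for the points $X_i$ of $N$ in a compact, convex set $K$. Write $n=\lambda(K)$ for the volume of $K$ and $\delta(K)$ for its inradius.

We integrate squared error over two sets of lags,
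$$B=[-1,1]^d,\qquad D=\tfrac12(K-K).\tag{1.1}$$
A change of scale replaces $B$ by any centered cube. We call $D$ the whole window, since $D=K$ when $K=-K$.

For a covariance function $\rho(x)=\int e^{i\xi\cdot x}F(d\xi)$ and $s>0$, put
$$|\rho|_s=\int(1+|\xi|)^sF(d\xi).$$
It is classical that $|\rho|_2<\infty$ if and only if $\rho$ is twice continuously differentiable. Fix $s,M>0$, and let $\mathcal R$ be the set of continuous covariance functions with
$$\int|\rho(x)|\,dx\le M,\qquad |\rho|_s\le M.\tag{1.2}$$

We use two models. The model $\mathcal P$ consists of the fields with $R\in\mathcal R$ and
$$E[Y(0)^4]\le M,\qquad \sup_{u,v}\int\big|\operatorname{cum}(Y(0),Y(u),Y(x),Y(x+v))\big|\,dx\le M.\tag{1.3}$$
Given positive constants $M_3,M_4,\dots$, the model $\mathcal P_\infty$ consists of the fields with $R\in\mathcal R$, finite moments of all orders, and
$$\sup_{u_1,\dots,u_k}\int\big|\operatorname{cum}(Y(x_{\pi(1)}+u_1),\dots,Y(x_{\pi(k)}+u_k))\big|\,dx_2\cdots dx_r\le M_k\tag{1.4}$$
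for every $k\ge3$ and every surjection $\pi:\{1,\dots,k\}\to\{1,\dots,r\}$. Here $x_1=0$, and there is no integration if $r=1$. For $k=2$ the same bound, with $M_2=M$, follows from (1.2). Every Gaussian field with $R\in\mathcal R$ belongs to $\mathcal P_\infty$.

Our point of departure is Karr (1985), who extended work of Masry (1983) to random fields. By his Theorem 4.3, a kernel estimator with bandwidth $\alpha$ has variance of order $(n\alpha^d)^{-1}$. Balancing this against a smoothing bias of order $\alpha^2$ gives the rate $n^{-4/(d+4)}$. By his Theorem 4.11, the squared error integrated over $K$ grows like $\alpha^{-d}$. Each field satisfying the hypotheses of the latter theorem lies in $\mathcal P$ with $s=2$ and some $M$. Condition (1.4) is stronger than his assumptions: it contains both his fourth-order condition and the integrability of all cumulants used in his central limit theorem.

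Define
$$a=\frac{d+2s}{2d+2s}\in\Big(\frac12,1\Big),\qquad b=\frac a{1+a}=\frac{d+2s}{3d+4s}\in\Big(\frac13,\frac12\Big).\tag{1.5}$$
Call an estimator *quadratic* if it is a quadratic form in the $Y(X_i)$, with coefficients that may depend on the sites. Kernel estimators are quadratic. Our results on the maximal mean integrated squared error are as follows.

| Lags | Model | Any quadratic estimator | Minimax risk |
|---|---|---|---|
| $B$ | $\mathcal P$ | at least $c\,n^{-2s/(d+2s)}$ | of exact order $n^{-a}$ |
| $D$ | $\mathcal P_\infty$ | at least $c$ | at most $n^{-b+o(1)}$, with equality if $s\le d$ |

One always has $a>2s/(d+2s)$. For $d=s=2$, for example, the rate at bounded lags improves from $n^{-2/3}$ to $n^{-3/4}$, and the divergent global error is replaced by $n^{-3/7+o(1)}$.

Later limit theory for covariance estimators at random sites includes Li/Genton/Sherman (2008) and Błaszczyszyn/Yogeshwaran/Yukich (2026). Positive definiteness has been used mainly to make an estimate a valid covariance function, as in Shapiro/Botha (1991) and Hall/Patil (1994). Kartsioukas/Stoev/Hsing (2023) obtain minimax rates for spectral densities from gridded data.

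The observation that Fourier moment conditions give dimension-free approximation is due to Barron (1993). In regression over such classes the exponent $a$ is known to be minimax up to logarithms (Ma/Yang, 2026), and the failure of linear methods over $\ell^1$ bodies is familiar from Donoho/Johnstone (1998). Our contribution at bounded lags is the exact order for a single dependent realization with four moments and no added observation noise. We know of no antecedent for the exponent $b$, which arises because $R$ and its Fourier transform are both integrable.

Section 2 collects elementary facts. Sections 3 and 4 treat the lag sets $B$ and $D$, giving in each case an estimator and then a lower bound. Section 5 deals with quadratic estimators. We claim no improvement at a single prescribed lag, and we do not determine the whole-window exponent when $s>d$.

## 2. Preliminaries

Positive constants $c,C$ may depend on $d,s,\nu,M$, the $M_k$ and other fixed parameters, but not on $K$ or on the field. *All assertions are made for $\delta(K)$ larger than such a constant.*

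Write $\mathcal Fg(\xi)=\int e^{-i\xi\cdot x}g(x)\,dx$ and $\gamma(u)=\lambda(K\cap(K-u))$. Fix a smooth, even $\chi\ge0$ that is positive exactly on $(-1,1)^d$ and has $\int\chi^2=1$, and put $\phi=\chi*\chi$. Then $\phi$ is positive exactly on $(-2,2)^d$, $\phi\le\phi(0)=1$, and $\mathcal F\phi\ge0$.

**(2.1) LEMMA.** a) For $u\in D$ we have $2^{-d}n\le\gamma(u)\le n$ and $|u|\le Cn$. Moreover $2^{-d}n\le\lambda(D)\le2^dn$.

b) For $T\ge1$ there are at least $cnT^d$ points $z_i\in(4/T)\mathbb Z^d$ such that the cubes $\pm z_i+(-2/T,2/T)^d$ are all disjoint and lie in $D\setminus[-4,4]^d$.

PROOF. If $u=(p-q)/2$ with $p,q\in K$, then $K\cap(K-u)\supset(K+q)/2$. This bounds $\gamma$ from below, and $\int\gamma=n^2$ then bounds $\lambda(D)$ from above. The set $D$ contains a translate of $K/2$, which bounds $\lambda(D)$ from below. It also contains the centered ball of radius $\delta(K)$, so convexity gives $\lambda(D)\ge c|u|$.

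For b), the closed lattice cubes that meet $D/2$ cover $D/2$ and lie in $D$. Only $O(T^d)$ of them meet $[-4,4]^d$, and the rest occur in symmetric pairs. □

Let $\Sigma$ be a covariance matrix and $\Delta$ a symmetric matrix with $-t\Sigma\le\Delta\le t\Sigma$ for some finite $t$. Let $t_i$ be the eigenvalues of $\Sigma^{-1/2}\Delta\Sigma^{-1/2}$ on the range of $\Sigma$, and put $I(\Sigma,\Delta)=\sum t_i^2$.

**(2.2) LEMMA.** a) If $\Delta\ge-\Sigma/2$, the Kullback–Leibler divergence of $\mathrm N(0,\Sigma+\Delta)$ from $\mathrm N(0,\Sigma)$ is at most $I(\Sigma,\Delta)/2$.

b) If $W$ is symmetric and $Z\sim\mathrm N(0,\Sigma)$, then $(\operatorname{tr}W\Delta)^2\le\operatorname{Var}(Z'WZ)\,I(\Sigma,\Delta)$.

PROOF. The divergence equals $\frac12\sum(t_i-\log(1+t_i))$, and $t-\log(1+t)\le t^2$ for $t\ge-1/2$. Part b) is the Cauchy–Schwarz inequality for traces, because $\operatorname{Var}(Z'WZ)=2\operatorname{tr}(W\Sigma W\Sigma)$. □

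## 3. Estimation at bounded lags

For bounded $g$ supported in $D$, consider the edge-corrected pair sum
$$U(g)=\nu^{-2}\sum_{i\ne j}\frac{g(X_i-X_j)}{\gamma(X_i-X_j)}\,Y(X_i)Y(X_j).$$
For $k\in\mathbb Z^d$ let $c_k(x)=\cos(k\cdot x)$ and
$$\theta_k(\rho)=(2\pi)^{-d}\int\phi\rho\,c_k,\qquad\hat\theta_k=(2\pi)^{-d}U(\phi c_k).$$
If $\rho$ has spectral measure $F$, then $\theta_k(\rho)=(2\pi)^{-d}\int\mathcal F\phi(k-\xi)F(d\xi)$. Since $\mathcal F\phi$ is nonnegative and rapidly decreasing, $\phi\rho=\sum\theta_k(\rho)c_k$ uniformly on $[-\pi,\pi]^d$, and
$$\theta_k(\rho)\ge0,\qquad\sum_k\theta_k(\rho)=\rho(0),\qquad\sum_k(1+|k|)^s\theta_k(\rho)\le C|\rho|_s.\tag{3.1}$$

Write $\theta_k=\theta_k(R)$. Although $Y$ may have only four moments, the errors $\hat\theta_k-\theta_k$ behave like sub-Gaussian variables on a common random scale.

**(3.2) LEMMA.** For each field in $\mathcal P$ one can write $\hat\theta_k-\theta_k=\beta_k+e_k$ and find a random variable $\sigma\ge0$ such that, for all $k$ and all $t\ge0$,
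$$E\sum_j\beta_j^2\le\frac Cn,\qquad E\sigma^2\le\frac Cn,\qquad E(|e_k|-t\sigma)_+^2\le\frac Cn\,e^{-t^2/2}.$$

PROOF. We have $E[U(g)\mid Y]=\int g\bar R$, where
$$\bar R(u)=\gamma(u)^{-1}\int_{K\cap(K-u)}Y(y)Y(y+u)\,dy.$$
This has mean $R(u)$. By (1.3), for $u\in D$,
$$\operatorname{Var}\bar R(u)\le\gamma(u)^{-1}\Big(2\int R^2+M\Big)\le C/n.\tag{3.3}$$
Take $\beta_k=E[\hat\theta_k\mid Y]-\theta_k$. The first assertion follows from Bessel's inequality.

For $j\in\mathbb Z^d$, let $Z_{jk}$ be the contribution to $\hat\theta_k$ of the pairs whose second point lies in $j+[0,1)^d$. At most $Cn$ of these unit cubes meet $K$, and we retain only their indices. The variable $Z_{jk}$ involves $N$ only on $Q_j=j+[-2,3)^d$, and
$$|Z_{jk}|\le W_j:=\frac Cn\Big(\int_{Q_j}|Y|\,dN\Big)^2,\qquad EW_j^2\le Cn^{-2}.$$

Let primes denote the same quantities computed from $Y$ and an independent copy $N'$ of $N$. For each of the $5^d$ residue classes $J$ modulo $5$, put
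$$S_{Jk}=\sum_{j\in J}(Z_{jk}-Z'_{jk}),\qquad\sigma_J^2=\sum_{j\in J}(W_j+W_j')^2.$$
The cubes $Q_j$, $j\in J$, are disjoint. Exchanging $N$ and $N'$ on one of them preserves the joint law, changes the sign of one summand of $S_{Jk}$, and leaves $\sigma_J$ fixed. We may therefore insert independent random signs and apply Hoeffding's inequality conditionally:
$$E(|S_{Jk}|-t\sigma_J)_+^2\le E\sigma_J^2\int_0^\infty4r\,e^{-(t+r)^2/2}dr\le\frac Cn\,e^{-t^2/2}.$$
Since $e_k=E[\sum_JS_{Jk}\mid Y,N]$, Jensen's inequality gives the remaining assertions with $\sigma=E[\sum_J\sigma_J\mid Y,N]$. □

Our estimator is a penalized least squares fit over covariance functions. The criterion is
$$\Phi(\rho)=(2\pi)^{-d}\Big[\int\phi^2\rho^2-2U(\phi^2\rho)\Big]+n^{-a}|\rho|_s^2.$$
Enumerate the finite sums $\sum p_j\cos(\xi_j\cdot x)$ with rational $p_j\ge0$ and rational $\xi_j$. Let $\tilde R$ be the first one whose criterion is within $n^{-a}$ of the infimum over this family. The infimum is finite, because $|U(\phi^2\rho)|$ is at most a random multiple of $|\rho|_s$. Thus $\tilde R$ is measurable and positive definite, and it does not depend on $M$.

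**(3.4) THEOREM.** For every $d\ge1$ and $s>0$,
$$\sup_{\mathcal P}E\int_B(\tilde R-R)^2\le Cn^{-a}.$$

PROOF. Put $\mu=n^{-a}$ and $T=n^{1/(2d+2s)}$, so that $T^d/n=\mu$ and $T^{-2s}/n=\mu^2$. Discretizing the spectral measure of $R$ gives members of the family that converge to $R$ locally uniformly, with convergence of $|\cdot|_s$. Hence $\Phi(\tilde R)\le\Phi(R)+\mu$. With $u_k=\theta_k(\tilde R)-\theta_k$ and $\tilde M=|\tilde R|_s$, Parseval's identity turns this into
$$\|u\|_2^2+\mu\tilde M^2\le2\sum_ku_k(\beta_k+e_k)+\mu(M^2+1).\tag{3.5}$$

Let $t_k=((1+|k|)/T)^s$ and $r_k=|\beta_k|+(|e_k|-t_k\sigma)_+$. By Lemma (3.2),
$$E\|r\|_2^2\le\frac Cn\Big(1+\sum_ke^{-t_k^2/2}\Big)\le\frac{CT^d}n=C\mu.$$
By (3.1),
$$\begin{aligned}2\sum_ku_k(\beta_k+e_k)&\le2\|u\|_2\|r\|_2+C\sigma T^{-s}(\tilde M+M)\\&\le\tfrac12\|u\|_2^2+2\|r\|_2^2+\mu(\tilde M^2+M^2)+C\sigma^2T^{-2s}/\mu.\end{aligned}$$
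Substitute this into (3.5), cancel $\mu\tilde M^2$ and take expectations to get $E\|u\|_2^2\le C\mu$. Since $\phi\ge c$ on $B$, we have $\int_B(\tilde R-R)^2\le C\|u\|_2^2$. □

In particular, the pointwise mean squared error is at most $Cn^{-a}/\varepsilon$ outside a subset of $B$ of measure at most $\varepsilon$.

At the price of a logarithm there is an explicit estimator that needs neither $s$ nor $M$. Fix $A>0$ and let $\hat v=(\nu n)^{-1}\sum_iY(X_i)^2$. For $|k|\le n^A$ put $\check\theta_k=(\hat\theta_k-t)_+$, where $t\ge0$ is the smallest number for which $\sum\check\theta_k\le\hat v$. On $B$ set $\check R=\phi^{-1}\sum\check\theta_kc_k$.

**(3.6) PROPOSITION.** For every $s\ge1/(2A)$,
$$\sup_{\mathcal P}E\int_B(\check R-R)^2\le C(\log n/n)^a.$$

PROOF. We may assume $R(0)>0$. The vector $\check\theta$ is the Euclidean projection of $(\hat\theta_k)_{|k|\le n^A}$ onto $\{\vartheta\ge0:\sum\vartheta_k\le\hat v\}$. This set contains the vector $\theta_k^*=\min(1,\hat v/R(0))\,\theta_k1(|k|\le n^A)$.

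Put $\zeta=|\hat v-R(0)|+Cn^{-As}$ and $u=\check\theta-\theta^*$. By (3.1), $\|\theta^*-\theta\|_1\le\zeta$ and $\sum u_k\le2\zeta$. Also $E\zeta^2\le C/n$, because $\hat v$ is unbiased with variance at most $\operatorname{Var}\bar R(0)+M/(\nu n)$. The negative part of $u_k$ is at most $\theta_k$, so for $T\ge1$,
$$\|u\|_1=\sum u_k+2\sum u_k^-\le2\zeta+CT^{d/2}\|u\|_2+CT^{-s}.$$

Let $e^*=\max_{|k|\le n^A}|e_k|$. Lemma (3.2) with $t=C\sqrt{\log n}$ gives $E(e^*)^2\le C\log n/n$. The projection inequality gives
$$\|u\|_2^2\le(\|\beta\|_2+\zeta)\|u\|_2+e^*\|u\|_1,$$
whence
$$\|\check\theta-\theta\|_2^2\le C\big(\|\beta\|_2^2+\zeta^2+(e^*)^2T^d+e^*T^{-s}\big).$$
Take expectations with $T=(n/\log n)^{1/(2d+2s)}$. □

We turn to the lower bound. Nearby sites make the covariance matrix of the data nearly singular, so we need an inequality that is uniform in the sites. The following is a lattice form of a known bound for exponential sums; see Erdélyi/Musco/Musco (2020) and the references there.

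**(3.7) LEMMA.** Let $T$ be a positive integer and $p(j)=\sum_{l=1}^\ell v_le^{i\pi j\cdot x_l}$, with $v_l\in\mathbb C$ and $x_l\in\mathbb R^d$. Then for $k\in\{T+1,\dots,2T\}^d$,
$$|p(k)|^2\le\ell T^{-d}\sum_{j\in\{1,\dots,3T\}^d}|p(j)|^2.$$

PROOF. With the $x_l$ fixed, the restrictions of such sums to $\{1,\dots,T\}^d$ form a space of dimension at most $\ell$. The orthogonal projection onto it has trace at most $\ell$, so some diagonal entry, say at $j_0$, is at most $\ell T^{-d}$. Hence
$$|p(j_0)|^2\le\ell T^{-d}\sum_{j\in\{1,\dots,T\}^d}|p(j)|^2$$
for every such sum. Apply this to the sum $p(\cdot+k-j_0)$. □

**(3.8) THEOREM.** For every $d\ge1$, $s>0$ and every estimator $\hat R$,
$$\sup_{\mathcal P}E\int_B(\hat R-R)^2\ge cn^{-a}.$$

PROOF. Let $T$ be a positive integer. Consider weights $w_j\ge1$, $j\in\{1,\dots,3T\}^d$, whose sum is at most $2(3T)^d$. Let $Z_i$ be independent centered stationary Gaussian fields with covariance function
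$$r_w(x)=T^{-d}\sum_jw_j\cos(\pi j\cdot x).$$
Let $(z_i)$ be an independent Poisson process of intensity $c_0T^{-2s}$, and put
$$Y_w(x)=T^{s/2}\sum_i\chi(x-z_i)Z_i(x).\tag{3.9}$$
This stationary field has covariance function $R_w=c_0T^{-s}\phi\,r_w$. Its fourth cumulant at $x_1,\dots,x_4$ is
$$c_0\,E\Big[\prod_{l=1}^4Z_1(x_l)\Big]\int\prod_{l=1}^4\chi(x_l-z)\,dz.$$
We have $r_w(0)\le C$ and $|\phi r_w|_s\le|\phi|_s|r_w|_s\le CT^s$. Hence all these fields lie in $\mathcal P$ if $c_0$ is small, independently of $T$.

Enlarge the data by revealing the $z_i$ and, for each $i$, the values of $Z_i$ at the $\ell_i$ sampling sites in $K\cap(z_i+B)$. Given $N$ and $(z_i)$, these values are Gaussian with a block diagonal covariance matrix $\Sigma$. In the notation of Lemma (3.7), the quadratic form of a block is $T^{-d}\sum w_j|p(j)|^2$.

Now increase one weight $w_k$, with $k\in\{T+1,\dots,2T\}^d$, by $h>0$. This adds to each block the form $hT^{-d}|p(k)|^2$, which has rank at most two. By Lemma (3.7), the form added to block $i$ is at most $h\ell_iT^{-d}$ times that block. The resulting perturbation $\Delta\ge0$ therefore satisfies
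$$E\,I(\Sigma,\Delta)\le2h^2T^{-2d}E\sum_i\ell_i^2\le Cc_0h^2\,nT^{-2d-2s}.\tag{3.10}$$
The last step uses $E[\ell_i^2\mid z_i]\le C\lambda(K\cap(z_i+B))$ and $\int\lambda(K\cap(z+B))\,dz=2^dn$.

Take $T=\lceil n^{1/(2d+2s)}\rceil$. Let $w_k\in\{1,2\}$ for the $T^d$ central indices, and $w_j=1$ elsewhere. By (3.10), Lemma (2.2a) and Pinsker's inequality, laws that differ in one weight are within total variation distance $1/2$ when $c_0$ is small. The cosines are orthogonal on $B$ and $\phi\ge c$ there, so
$$\int_B(R_w-R_{w'})^2\ge cT^{-2d-2s}\,\#\{k:w_k\ne w_k'\}.$$
By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $w$ has expected Hamming error at least $T^d/4$ for some $w$. Apply this to the $w$ for which $R_w$ is nearest to $\hat R$. The maximal risk is then at least $cT^{-d-2s}\ge cn^{-a}$. □

## 4. Estimation over the whole window

The volume of $D$ is of order $n$, and (1.2) does not say where in $D$ the mass of $R$ lies. Nevertheless the metric entropy of $\mathcal R$ depends only logarithmically on $n$. We prove this by applying Maurey's sampling argument (Pisier, 1981) to the lags and then thresholding the frequencies.

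**(4.1) LEMMA.** For each integer $1\le m\le n$ there is a set $\mathcal N\subset\mathcal R$ with $\log\#\mathcal N\le Cm\log n$ and
$$\sup_{\rho\in\mathcal R}\ \min_{\rho'\in\mathcal N}\int_D(\rho-\rho')^2\le C(\log n/m)^a.$$

PROOF. Take a fixed smooth, even cutoff with values in $[0,1]$ and dilate it by a factor $Cn$. By Lemma (2.1) this gives a function $\kappa$ that equals one on $D$ and is supported in a ball of radius $O(n)$. For $\rho\in\mathcal R$ with spectral measure $F$, the real function $f=\mathcal F(\kappa\rho)=(\mathcal F\kappa)*F$ satisfies
$$|f|\le M,\qquad\int(1+|\xi|)^s|f(\xi)|\,d\xi\le C.$$

Since $\int|\kappa\rho|\le M$, there is a random pair $(\iota,Z)$, with $\iota\in\{0,\pm1\}$ and $|Z|\le Cn$, such that $f(\xi)=E[M\iota\cos(\xi\cdot Z)]$. Take $m$ independent copies, round the $Z_j$ to the lattice $n^{-1-1/s}\mathbb Z^d$, and form
$$p(\xi)=\frac Mm\sum_{j=1}^m\iota_j\cos(\xi\cdot Z_j).$$
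Whatever $\rho$ is, $p$ belongs to a fixed collection of at most $e^{Cm\log n}$ functions.

Put $\Lambda=n^{1/s}$ and $\tau=C_1(\log n/m)^{1/2}$. For $|\xi|\le\Lambda$, rounding changes $p(\xi)$ by at most $C/n$. If $C_1$ is large, Hoeffding's inequality therefore gives
$$P\{|p(\xi)-f(\xi)|>\tau\}\le2n^{-1}\Lambda^{-d},\qquad|\xi|\le\Lambda.$$
Let $p^*=p\,1(|p|>2\tau,\ |\xi|\le\Lambda)$. For $|\xi|\le\Lambda$, the inequality $|p-f|\le\tau$ implies $|p^*-f|\le\min(|f|,3\tau)$. In all cases $|p^*-f|\le2M$. Also $\int_{|\xi|>\Lambda}f^2\le C/n$. Thus, for every $T>0$,
$$E\int(p^*-f)^2\le\int\min(|f|,3\tau)^2+\frac Cn\le C\Big(\tau^2T^d+\tau T^{-s}+\frac1n\Big).$$

With $T=\tau^{-1/(d+s)}$ the right side is at most $C\tau^{2a}$. By Plancherel's identity, the $L^2(D)$ balls of squared radius $C\tau^{2a}$ about the possible functions $\mathcal F^{-1}p^*$ cover $\mathcal R$. Choose one member of $\mathcal R$ from each ball that meets it. □

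Split $N$ by fair coin tosses into independent Poisson processes $N_1,N_2$, each of intensity $\nu'=\nu/2$.

**(4.2) LEMMA.** Let $Y$ belong to $\mathcal P_\infty$. Let $Z(y)$ be either $f(y)Y(y)$ or $f(y)Y(y)Y(y+u)$, where $f$ is deterministic and $|f|\le1_K$. For each even $p$, uniformly in $f$ and $u$,
$$E\Big|\int Z\,dN_1-E\int Z\,dN_1\Big|^p\le C_pn^{p/2}.$$

PROOF. We may take $f$ real. It suffices to show that each cumulant of the integral is $O(n)$. Given $Y$, its cumulant of order $k$ is $\nu'\int Z^k$. By the law of total cumulance (Brillinger, 1969), each unconditional cumulant is a finite sum of terms
$$(\nu')^r\int\operatorname{cum}(Z(y_1)^{k_1},\dots,Z(y_r)^{k_r})\,dy_1\cdots dy_r.$$

By the product formula of Leonov/Shiryaev (1959), the integrand is, apart from the factors $f$, a sum of products of cumulants of $Y$. The sum runs over those partitions of the factors $Y$ whose blocks connect all of $y_1,\dots,y_r$. Singleton blocks contribute zero.

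Order the blocks so that the first involves $y_1$ and each later block involves a variable that has already appeared. Working from the last block to the first, integrate over the variables other than $y_1$ that first appear in that block. Each integration is bounded by (1.4), since the variables held fixed can be absorbed into the offsets of the group $x_1=0$. The final integration over $y_1\in K$ contributes the factor $n$. □

The estimator selects a member of $\mathcal N$ by pairwise comparisons, in the tradition of Birgé (1983). The comparisons use truncated sums, as in Catoni (2012).

Fix $0<\varepsilon\le1/2$. Take $\mathcal N$ from Lemma (4.1) with $m=\lceil n^{1-b}\rceil$, and put $\eta=n^{-4\varepsilon}$ and $\psi(t)=\max(-1,\min(t,1))$. Let
$$\langle f,g\rangle_*=n^{-1}\int_Dfg\,\gamma.$$
By Lemma (2.1), the norm $\|\cdot\|_*$ is uniformly equivalent to that of $L^2(D)$. For $\rho,\rho'\in\mathcal N$ and $G=(\rho-\rho')1_D$, define
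$$H_G(x)=\frac1{\nu'}\int_KG(x-y)Y(y)\,N_1(dy),\qquad h_G=YH_G,$$
$$V(G)=\frac1{\nu'n\eta}\int_K\psi(\eta h_G)\,dN_2,\qquad S(\rho,\rho')=\|\rho\|_*^2-\|\rho'\|_*^2-2V(G).$$
The statistic $S$ is computable from the data and the coin tosses. Let $R^*$ minimize $\max_{\rho'\in\mathcal N}S(\rho,\rho')$ over $\rho\in\mathcal N$. This estimator uses $s$ and $M$, and we make no claim that it is computationally practical.

**(4.3) THEOREM.** For every $d\ge1$, $s>0$ and $0<\varepsilon\le1/2$,
$$\sup_{\mathcal P_\infty}E\int_D(R^*-R)^2\le Cn^{-b+5\varepsilon}.$$

PROOF. We first construct a random variable $\Xi$ such that, simultaneously for all the functions $G$ above,
$$|V(G)-\langle G,R\rangle_*|\le\tfrac1{16}\|G\|_*^2+\Xi,\qquad E\,\Xi\le Cn^{-b+5\varepsilon}.\tag{4.4}$$
Note that $\|G\|_q\le2M$ for $1\le q\le\infty$.

*The integral of $h_G$.* We have $\int_Kh_G=\int G\Gamma$, where
$$\Gamma(u)=\frac1{\nu'}\int_{K\cap(K-u)}Y(y)Y(y+u)\,N_1(dy)$$
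has mean $\gamma(u)R(u)$. By Hölder's inequality,
$$\Big|n^{-1}\int_Kh_G-\langle G,R\rangle_*\Big|\le\Xi_1:=2Mn^{-1}\|\Gamma-\gamma R\|_{L^p(D)}.\tag{4.5}$$
Lemma (4.2) gives $E\,\Xi_1\le Cn^{1/p-1/2}$. Since $b<1/2$, this is at most $Cn^{-b}$ for a large even $p$.

*The integral of $h_G^2$.* Let $s'=\min(s,1)$ and $|z|\le1$. Members of $\mathcal R$ satisfy $|\rho(x+z)-\rho(x)|\le2M|z|^{s'}$. Also $D+z\subset(1+|z|)D$, so $\lambda(D\,\triangle\,(D+z))\le Cn|z|$. Hence
$$\|G(\cdot+z)-G\|_2^2\le Cn|z|^{s'}.$$
Average this over $|z|\le1/\Lambda$, where now $\Lambda=n^{4/s'}$. The average of $|e^{i\xi\cdot z}-1|^2$ is at least $c$ for $|\xi|>\Lambda$, so Plancherel's identity yields
$$\int_{|\xi|>\Lambda}|\mathcal FG|^2\le Cn^{-3}.$$

Put
$$J(\xi)=\frac1{\nu'}\int_Ke^{-i\xi\cdot y}Y(y)\,N_1(dy),\qquad\bar J=\frac1{\nu'}\int_K|Y|\,dN_1.$$
Then $\mathcal FH_G=J\,\mathcal FG$, $|J|\le\bar J$ and $E\bar J^4\le Cn^4$. Consequently $\int H_G^2\le n^{1+\varepsilon}\|G\|_2^2+\Xi_2$, where
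$$\Xi_2=4M^2\int_{|\xi|\le\Lambda}|J|^2\,1(|J|^2>n^{1+\varepsilon})\,d\xi+Cn^{-3}\bar J^2.$$
Since $EJ(\xi)=0$, Lemma (4.2) with $p$ sufficiently large gives $E\,\Xi_2\le C/n$.

Now split $K$ according to whether $|Y|\le n^\varepsilon$, and use $|H_G|\le2M\bar J$. This gives
$$\int_Kh_G^2\le n^{1+3\varepsilon}\|G\|_2^2+\Xi_3,\tag{4.6}$$
where
$$\Xi_3=n^{2\varepsilon}\,\Xi_2+4M^2\bar J^2\int_KY^2\,1(|Y|>n^\varepsilon)\,dx.$$
Each moment of $Y(0)$ is bounded over $\mathcal P_\infty$. The Cauchy–Schwarz and Markov inequalities therefore give $E\,\Xi_3\le C$.

*Sampling by $N_2$.* For all real $t$ we have $e^{\psi(t)}-1\le t+t^2$. By the Poisson exponential formula, applied given $(Y,N_1)$, the variable
$$\zeta_G=\int_K\psi(\eta h_G)\,dN_2-\nu'\int_K(\eta h_G+\eta^2h_G^2)\,dx$$
satisfies $Ee^{\zeta_G}\le1$. Thus $\zeta=\max_G\zeta_G\ge0$ has $E\zeta\le2\log\#\mathcal N$. The family of functions $G$ is symmetric and $\psi$ is odd, so
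$$\Big|V(G)-n^{-1}\int_Kh_G\Big|\le\frac\eta n\int_Kh_G^2+\frac\zeta{\nu'n\eta}.\tag{4.7}$$
For large $n$ we have $n^{-\varepsilon}\|G\|_2^2\le\|G\|_*^2/16$. Hence (4.5)–(4.7) prove (4.4), with $\Xi=\Xi_1+\Xi_3/n+\zeta/(\nu'n\eta)$.

*Selection.* Put $\ell(\rho)=\|\rho-R\|_*^2$. By (4.4),
$$|S(\rho,\rho')-\ell(\rho)+\ell(\rho')|\le\tfrac14(\ell(\rho)+\ell(\rho'))+2\Xi.$$
If $\rho_0$ minimizes $\ell$ over $\mathcal N$, it follows that
$$\tfrac34\ell(R^*)-\tfrac54\ell(\rho_0)-2\Xi\le S(R^*,\rho_0)\le\max_{\rho'}S(\rho_0,\rho')\le\tfrac54\ell(\rho_0)+2\Xi.$$
Finally, $\ell(\rho_0)\le Cn^{-b}\log n$ by Lemma (4.1), because $a(1-b)=b$. Take expectations. □

Averaging $R^*$ over the coin tosses gives a nonrandomized estimator, still in $\mathcal R$, with no larger risk. The exponent cannot be improved when $s\le d$, which includes $s=2$ in every dimension $d\ge2$.

**(4.8) THEOREM.** Let $0<s\le d$. For every estimator $\hat R$ there is a centered stationary Gaussian field with $R\in\mathcal R$ such that
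$$E\int_D(\hat R-R)^2\ge c\,n^{-b}(\log n)^{-6}.$$

PROOF. Let $L=\lceil3\log_2n\rceil$, and let $T$ be the power of two with $T\le n^{1/(3d+4s)}<2T$. Put $m=\lceil T^{2d+2s}\rceil$ and $h=T^{-d-2s}L^{-3}$. Since $m=o(nT^d)$, Lemma (2.1b) supplies points $z_1,\dots,z_m$. For $\omega\in\{\pm1\}^m$, define $R_\omega=R_0+g_\omega$, where
$$R_0(x)=\frac{c_0}L\sum_{l=0}^L2^{-ls}\phi(2^lx),\qquad g_\omega(x)=h\sum_{i=1}^m\omega_i\big[\phi(T(x-z_i))+\phi(T(x+z_i))\big].$$
Both $|R_0|_s$ and $\int R_0$ are at most $Cc_0$, and $\int|g_\omega|\le ChmT^{-d}\le CL^{-3}$.

*Admissibility and separation.* The function $p_\omega(\xi)=\sum\omega_i\cos(\xi\cdot z_i)$ has period $\pi T/2$ in each coordinate and Lipschitz constant at most $Cmn$. Hoeffding's inequality on a grid of mesh $1/(mn)$ shows that at least half of all sign vectors satisfy $\|p_\omega\|_\infty\le C\sqrt{mL}$. For these vectors,
$$|\mathcal Fg_\omega|\le CT^{-s}L^{-5/2}\,\mathcal F[\phi(T\cdot)]\le\tfrac12\mathcal FR_0.\tag{4.9}$$
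Hence $R_\omega\in\mathcal R$ if $c_0$ is small.

A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points. Greedy selection therefore gives a set $\Omega$ of these vectors, with $\#\Omega\ge e^{m/8}/2$ and mutual Hamming distances at least $m/4$. For distinct $\omega,\omega'\in\Omega$,
$$\int_D(R_\omega-R_{\omega'})^2\ge ch^2mT^{-d}\ge cn^{-b}L^{-6}.\tag{4.10}$$

*Divergences.* Given the sites in $K$, let $\Sigma=(R_0(X_i-X_j))$ and $\Delta_\omega=(g_\omega(X_i-X_j))$. By (4.9), $-\Sigma/2\le\Delta_\omega\le\Sigma/2$. Put
$$r_i=\min\Big(1,\ \tfrac12\min_{j\ne i}|X_i-X_j|_\infty\Big).$$
The event $\mathcal E$ that all $r_i\ge2^{-L}$ has probability at least $1-Cn2^{-Ld}$, which tends to one.

The matrix $(\phi(2^l(X_i-X_j)))$ is positive semidefinite. Its $i$th row and column agree with those of the identity whenever $r_i\ge2^{-l}$. It therefore dominates $\operatorname{diag}(1(r_i\ge2^{-l}))$. Summing over $l$ shows that $\Sigma\ge cL^{-1}\operatorname{diag}(r_i^s)$ on $\mathcal E$. Since $g_\omega(0)=0$, on this event
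$$I(\Sigma,\Delta_\omega)\le CL^2\sum_{i\ne j}g_\omega(X_i-X_j)^2\,r_i^{-s}r_j^{-s}.$$

Replace each $r_i$ by $\max(r_i,2^{-L})$ and compute the expectation by the Mecke formula (Last/Penrose, 2017). Only pairs of sites at sup-distance greater than $4$ contribute. For such a pair, the two radii depend on $N$ in disjoint cubes and so are independent. Each satisfies $P\{r<t\}\le Ct^d$, and hence $E\max(r,2^{-L})^{-s}\le CL$ because $s\le d$. Consequently
$$E[1_{\mathcal E}\,I(\Sigma,\Delta_\omega)]\le CL^4n\int g_\omega^2\le CL^4nh^2mT^{-d}\le CmL^{-2}.$$

*Conclusion.* Fano's inequality states that every test among the laws indexed by $\Omega$ has average error probability at least $1-(\bar d+\log2)/\log\#\Omega$, where $\bar d$ is their average divergence from any reference law. Apply it conditionally on the sites, on $\mathcal E$, with reference law $\mathrm N(0,\Sigma)$. By Lemma (2.2a), the unconditional average error probability is at least $P(\mathcal E)-CL^{-2}-C/m\ge1/2$. Apply this to the test that selects the $R_\omega$ nearest to $\hat R$, and use (4.10). □

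## 5. Quadratic estimators

We finish by showing that the improvements cannot be obtained by changing the kernel or the bandwidth. Consider
$$\hat R(x)=\sum_{i,j}W_{ij}(x)Y(X_i)Y(X_j),\tag{5.1}$$
where the functions $W_{ij}\in L^2(D)$ may depend measurably on all the sites but not on the observed values. This covers Karr's estimator, ratio and local polynomial smoothers of the products, and their tapered or edge-corrected versions, provided their tuning does not use the observed values.

**(5.2) THEOREM.** For every $d\ge1$, $s>0$ and every estimator of the form (5.1),
$$\sup_{\mathcal P}E\int_B(\hat R-R)^2\ge cn^{-2s/(d+2s)},\qquad\sup_{\mathcal P_\infty}E\int_D(\hat R-R)^2\ge c.$$

PROOF. Suppose that the model contains laws $P_0,\dots,P_q$, with covariance functions $R_0,\dots,R_q$, that have the following two properties for some $t>0$.

(i) There are orthonormal functions $f_1,\dots,f_q$ on the lag set with $\int(R_j-R_0)f_j\ge t$.

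(ii) Conditionally on variables that include $N$ and have the same law under each $P_j$, the observed values are a fixed linear image of a centered Gaussian vector. This vector has covariance matrix $\Sigma$ under $P_0$ and $\Sigma+\Delta_j$ under $P_j$, where $E\,I(\Sigma,\Delta_j)\le Cnt^2$.

Let $r$ be the maximal risk and put $A_j=\int\hat Rf_j$. If $r\le t^2/16$, the bias of $A_j$ is at most $t/4$ under each law, so $E_jA_j-E_0A_j\ge t/2$. Conditionally, $A_j$ is a quadratic form in the Gaussian vector. Lemma (2.2b) and the Cauchy–Schwarz inequality give
$$t^2/4\le Cnt^2\operatorname{Var}_0A_j.$$
By Bessel's inequality, $r\ge\sum_j\operatorname{Var}_0A_j\ge cq/n$. In every case, therefore,
$$r\ge c\min(t^2,\ q/n).\tag{5.3}$$

For $B$, use the fields (3.9). Under $P_0$ all weights equal one, and each alternative increases one central weight $w_k$ by $T^d$. Take for $f_k$ the normalized function $\cos(\pi k\cdot x)$ on $B$. Then (i) holds with $q=T^d$ and $t=cT^{-s}$, and (ii) follows from (3.10). Choose $T=\lceil n^{1/(d+2s)}\rceil$ in (5.3).

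For $D$, take the points $z_j$ of Lemma (2.1b) with $T=1$. Use the Gaussian fields with
$$R_0=c_0\phi,\qquad R_j=R_0+\tfrac12\big[R_0(\cdot-z_j)+R_0(\cdot+z_j)\big].$$
Here $\mathcal FR_j=(1+\cos(\xi\cdot z_j))\mathcal FR_0$. Hence $R_j\in\mathcal R$ for small $c_0$, and $-\Sigma\le\Delta_j\le\Sigma$, which gives $I(\Sigma,\Delta_j)\le N(K)$. The functions $R_j-R_0$ have disjoint supports in $D$, and normalizing them gives the $f_j$. Thus (5.3) applies with $t=c$ and $q\ge cn$. □
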